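# The Cost of Learning Optimal Sampling Ratios in Selection of the Most Probable Best

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Kim, and Song select the most probable best (MPB) among $k$ solutions and $B$ parameter values with sequential algorithms built to learn optimized static sampling ratios. They leave open whether these algorithms inherit the static large deviations rate of the probability of false selection. For independent normal outputs with known variances, we show that they do not, and we quantify the loss. With equiprobable parameter values, fixed $k$, gaps and variances in a fixed compact positive range, and an MPB leading by a constant margin, their two main algorithms have a rate of exact order $1/B$. The rates of the targeted static allocation and of equal allocation stay bounded away from zero. For two solutions and an odd number of equiprobable values, we compute the rate exactly for all means and variances. For every $k\ge3$, we construct problems on which any consistent algorithm that learns the optimal ratios, exact or relaxed, is slower than equal allocation by a factor of order at least $B$, whatever its selection rule. In the two-solution setting, changing only the selection rule removes the $1/B$ decay.

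## 1. Introduction

The best of several simulated solutions often depends on an input parameter that is known only through a distribution. The *most probable best* (MPB) is the solution most likely to be optimal under that distribution. When the parameter takes $B$ values, finding the MPB is a nested ranking and selection (R&S) problem: $B$ inner problems each cast a weighted vote, and an outer problem counts the votes. If the MPB leads by a wide margin, many inner problems must fail together before the answer changes.

Kim, Kim, and Song (2022), hereafter KKS, turn this redundancy into an allocation theory. They derive the large deviations rate (LDR) of the probability of false selection (PFS) under static sampling and maximize a lower bound on it. Their solution has two features that classical R&S lacks. *Balance weights* reduce the effort spent on comparisons that cannot change the outcome by themselves. The *zero sampling ratio* condition withdraws effort from the MPB wherever it is not optimal. KKS prove that a sequential algorithm converges to these ratios, and they leave open whether it attains the corresponding LDR.

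The approach of learning optimal static ratios goes back to Glynn and Juneja (2004) and includes the balancing algorithms of Chen and Ryzhov (2023). Three lines of work examine what adaptive sampling can guarantee. The first shows that, in many settings, no algorithm matches the static optimum on all problems (Degenne 2023, Goldberger 2026). The second asks whether the PFS decays exponentially at all. Wu and Zhou (2018) show that unlucky initial samples can make it decay subexponentially. Li and Wan (2026), the work closest to ours, characterize when convergence to prescribed ratios forces a zero rate in classical R&S. For normal outputs with known variances and distinct means, they find that a positive rate remains possible. The third line bounds the rates of particular adaptive algorithms (Locatelli et al. 2016, Wang et al. 2023).

We work in the favorable case of known variances and distinct means, and ask how large the positive rate is. Our main finding is that learning the optimal ratios gives up the redundancy of the nested problem.

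Theorem 1 bounds the LDR of Algorithms 1 and 2 of KKS from both sides. The lower bound strengthens their almost sure convergence to exponential convergence. The upper bound is the rate of a problem in which the MPB leads by a single vote, however large its true lead is. For equiprobable values, fixed $k$, a constant margin, and gaps and variances in a fixed compact positive range, both bounds are of order $1/B$.

Theorem 2 gives the exact LDR for two solutions and an odd number of equiprobable values. It covers Algorithms 1, 2, and 3 of KKS and a family interpolating between Algorithms 1 and 3. To our knowledge, no exact LDR was previously known for these algorithms.

Theorem 3 shows that a better way of learning the ratios cannot help in general. For each $k\ge3$, it gives problems on which every consistent algorithm with optimal limiting ratios has an LDR of $O(1/(kB))$, while equal allocation attains at least $1/(88k)$. Proposition 1 shows that the restriction $k\ge3$ cannot be dropped.

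Section 2 states the problem and the results of KKS that we use. Section 3 analyzes their algorithms, and Section 4 treats arbitrary algorithms. Section 5 concludes. All proofs are in the Electronic Companion.

## 2. Problem Definition

There are $k\ge2$ solutions and $B$ parameter values, indexed by $b$, with probabilities $p_b>0$. A replication at the pair $(i,b)$ returns an independent $N(y_{ib},\lambda_{ib}^2)$ output, where $\lambda_{ib}>0$ is known. The $k$ means at each $b$ are distinct, and $i^b=\arg\min_i y_{ib}$ is the *conditional optimum*.

The *favorable set* of Solution $i$ is $\Theta_i=\{b:i^b=i\}$, and its *preference probability* is $P_i=\sum_{b\in\Theta_i}p_b$. The MPB $i^*=\arg\max_iP_i$ is assumed unique. Let $d_j=P_{i^*}-P_j$, and call $d=\min_{j\ne i^*}d_j$ the *margin*.

After $t$ replications, pair $(i,b)$ has count $N_{ib}(t)$ and sample mean $\mu_{ib}(t)$. Unless stated otherwise, an algorithm returns the MPB of the sample means. As in KKS, the false selection event $\mathrm{FS}_n$ includes ties, and
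$$\mathrm{LDR}=\liminf_{n\to\infty}-\tfrac1n\log\mathrm P(\mathrm{FS}_n).$$

### 2.1. Static Allocations

For a nonnegative allocation $\alpha=(\alpha_{ib})$, define
$$\widetilde G_{ib}(\alpha)=\inf_{x:\,x_i\le x_\ell\ \forall\ell}\ \sum_\ell\frac{\alpha_{\ell b}(x_\ell-y_{\ell b})^2}{2\lambda_{\ell b}^2},\qquad G_{ib}(\alpha)=\frac{(y_{ib}-y_{i^bb})^2}{2(\lambda_{ib}^2/\alpha_{ib}+\lambda_{i^bb}^2/\alpha_{i^bb})}.$$
Here $G_{ib}=0$ if either allocation in it is zero. We always have $\widetilde G_{ib}\ge G_{ib}$.

Theorem 1 of KKS states that static sampling with ratios $\alpha$ has LDR
$$F(\alpha)=\min_w\sum_b\widetilde G_{w_bb}(\alpha).$$
The minimum is over *false assignments*, that is, choices of a winner $w_b$ at each $b$ under which $i^*$ is not the unique MPB. Let $F^*$ be the maximum of $F$ over the simplex.

Let $\Xi=\{(i,b):i\ne i^*,\,i\ne i^b\}$. The balance weights on $\Xi$ are
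$$W_{ib}=\begin{cases}\max\{\min(d,d_i/2)/p_b,\,1\},&b\in\Theta_{i^*},\\ \max\{d_i/p_b,\,1\},&b\notin\Theta_{i^*}.\end{cases}$$
Theorem 2 and Proposition 1 of KKS give
$$F(\alpha)\ge\min_{(i,b)\in\Xi}W_{ib}G_{ib}(\alpha).\tag{1}$$
By their Theorem 3, an allocation $\alpha^\circ$ maximizes the right-hand side over the simplex if and only if it satisfies three *balance conditions*:

- $W_{ib}G_{ib}$ is constant on $\Xi$.
- $(\alpha_{i^bb}/\lambda_{i^bb})^2=\sum_{i\ne i^b,i^*}(\alpha_{ib}/\lambda_{ib})^2$ for every $b$.
- $\alpha_{i^*b}=0$ for every $b\notin\Theta_{i^*}$.

Let $g_b$ be the maximum of $\min_{i\ne i^b}G_{ib}$ when the whole budget goes to $b$. This is the optimal static rate of the $b$th inner problem. Write $g_{\min}$ and $g_{\max}$ for its extreme values over $b$. Since $W_{ib}\ge d/(2p_b)$, giving a share $p_b$ to each inner problem shows that
$$F^*\ge F(\alpha^\circ)\ge d\,g_{\min}/2.\tag{2}$$
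This guarantee does not deteriorate with $B$.

### 2.2. Sequential Algorithms

Let $S_{ib}(t)$ be $G_{ib}$ evaluated at the current means and the counts $N(t)$. **Algorithm 1** of KKS takes a fixed number $n_0\ge1$ of replications at every pair and then repeats three steps.

1. Find the sample conditional optima $i_t^b$ and the sample MPB $i_t^*$. Among tied solutions $j$, choose one maximizing $\min_{b:\,i_t^b\ne j}S_{jb}$.
2. Using the sample versions of $\Xi$ and $W$, *select* the pair $(i,b)\in\Xi$ with the smallest *index* $W_{ib}S_{ib}$.
3. Simulate $(i_t^b,b)$ if $(N_{i_t^bb}/\lambda_{i_t^bb})^2<\sum_{j\ne i_t^b,i_t^*}(N_{jb}/\lambda_{jb})^2$. Otherwise simulate $(i,b)$.

**Algorithm 2** adds posterior sampling after Step 1. At each $b$ with $i_t^b\ne i_t^*$, it replaces $\mu_{i_t^*b}$ by a draw from $N(\mu_{i_t^*b},\lambda_{i_t^*b}^2/N_{i_t^*b})$. Steps 2 and 3 use these *working means*, which are then discarded. Theorem 5 of KKS states that the sampling ratios of Algorithm 2 satisfy the balance conditions in the limit, almost surely.

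**Algorithms 3 and 4** aim to learn $\Theta_{i^*}$ as well. They modify Algorithm 1 by admitting the pairs $(i^*,b)$, $b\notin\Theta_{i^*}$, with weight one and including them in the sum in Step 3. Algorithm 3 also sets all weights on $\Theta_{i^*}$ to one. Theorems 6 and 7 of KKS state the correspondingly modified balance conditions and prove almost sure convergence to them.

## 3. Asymptotic Analysis of the Sequential Algorithms

### 3.1. Bounds for Any Number of Solutions

Suppose the initial sample of $i^*$ is poor at some favorable value $b$. As long as $i^*$ remains the sample MPB, the zero sampling ratio condition tells the algorithm to leave this error alone. Errors of this kind can consume the whole margin at no exponential cost, and one further error then changes the answer.

To formalize this, for $D\subseteq\Theta_{i^*}$ let $y^D$ be the problem obtained by making $i^*$ the worst solution at each $b\in D$. For $c\in\Theta_{i^*}\setminus D$, call $(D,c)$ *critical* if $i^*$ is the unique MPB of $y^D$ but not of $y^{D\cup\{c\}}$. Adding favorable values to $D$ one at a time shows that a critical pair always exists. With superscript $D$ referring to $y^D$, define
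$$H(D,c)=\min\Big\{\sum_{i,b}\alpha_{ib}:\ \alpha\ge0,\ W^D_{ib}G^D_{ib}(\alpha)\ge1\ \text{for all }(i,b)\in\Xi^D\text{ with }b\ne c\Big\}.$$
Also let $\bar\lambda_b=\max_i\lambda_{ib}$ and $\Delta_b=\min_{i\ne j}|y_{ib}-y_{jb}|$.

**Theorem 1.** *For Algorithms 1 and 2 and every critical pair $(D,c)$, with $1/0=\infty$,*
$$\frac{d}{320\,k\,2^k\sum_b(\bar\lambda_b/\Delta_b)^2}\ \le\ \mathrm{LDR}\ \le\ \frac1{H(D,c)}.$$

The weights in the upper bound belong to a problem whose margin is one vote. The next corollary makes the consequence explicit.

**Corollary 1.** *Suppose $p_b=1/B$ and $B>k$. Then Algorithms 1 and 2 satisfy*
$$\mathrm{LDR}\le\frac{2k\,g_{\max}}{B-k}.$$
*Consider a sequence of such problems with $k$ fixed, $B\to\infty$, and $d$ bounded away from zero. Suppose all $\lambda_{ib}$ and all gaps $|y_{ib}-y_{jb}|$, $i\ne j$, lie in a fixed compact subinterval of $(0,\infty)$. Then the LDR of both algorithms is of exact order $1/B$, while $F(\alpha^\circ)$ and the LDR of equal allocation are bounded away from zero.*

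### 3.2. Exact Rates for Two Solutions

In this subsection, $k=2$, $p_b=1/B$, and $B=2m+1\ge3$. Let $i^*=1$ and $|\Theta_1|=m+s$. Thus $s\in\{1,\dots,m+1\}$ is the number of conditional optima that must be reversed to cause a false selection. The inner rates are
$$g_b=\frac{(y_{1b}-y_{2b})^2}{2(\lambda_{1b}+\lambda_{2b})^2},$$
and each $b$ has a single statistic $S_b$.

For $\gamma\in[0,1]$, define **Rule $\gamma$** as follows. After $n_0$ initial replications at each pair, give $b$ the index $S_b$ if the sample MPB wins at $b$, and the index $S_b/\gamma$ otherwise (infinite if $\gamma=0$). At the value with the smallest index, simulate the solution with the smaller $N_{ib}/\lambda_{ib}$. Ties may be broken arbitrarily.

All balance weights are equal here, so Rule 0 is Algorithm 1. Rule 1 is Algorithm 3, which in this setting coincides with the contextual R&S algorithm C-OCBA (Gao et al. 2019) that KKS use as a benchmark. Rule 1 is also a two-sample version of the thresholding algorithm of Locatelli et al. (2016).

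Let $A$ consist of $m$ values in $\Theta_1$ with the smallest $g_b$. For $0<r<g_{\min}$, put
$$X(r)=\sum_{b\in A}\frac r{g_b-r},\qquad Y(r)=\sum_{b\notin\Theta_1}\frac r{g_b-r}.$$

**Theorem 2.** *Let $k=2$, $p_b=1/B$, and $B=2m+1\ge3$. The LDR of Rule $\gamma$ is the largest $r\in(0,g_{\min})$ such that*
$$X(r)+\gamma Y(r)\le1+\gamma(s-1)\qquad\text{and}\qquad\gamma X(r)+Y(r)\le s.\tag{3}$$
*Denote this number by $r_\gamma$. The LDR of Algorithm 2 is $r_0$.*

Each inequality in (3) describes one route to a false selection. On the first route, the sample MPB is correct by one vote until that vote is lost at the end. On the second, it is wrong from the start. The terms $r/(g_b-r)$ account for inner problems that are solved correctly but look harder than they are, and so absorb budget. Posterior sampling leaves the LDR unchanged.

**Corollary 2.** *On every problem covered by Theorem 2,*
$$\frac{F(\alpha^\circ)}{r_0}\ \ge\ \frac{s(m+1)}{m+s}\ >\ \frac s2.$$
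*If $g_b=g$ for all $b$, then*
$$F^*=F(\alpha^\circ)=\frac{gs}{m+s},\qquad r_\gamma=g\,\frac{1+\gamma(s-1)}{m+1+\gamma m}.$$

Algorithm 2 therefore falls strictly short of its static target whenever $s\ge2$. When all $g_b$ are equal, the relaxation (1) loses nothing, so the entire loss comes from sequential learning. Table 1 evaluates the formulas.

**Table 1.** Exact LDRs for $k=2$, $B=51$, and $g_b=1$.

| | $s=1$ | $s=5$ | $s=13$ | $s=26$ |
|---|---|---|---|---|
| Optimal static allocation | 0.038 | 0.167 | 0.342 | 0.510 |
| Algorithms 1 and 2 | 0.038 | 0.038 | 0.038 | 0.038 |
| Algorithm 3 and C-OCBA | 0.020 | 0.098 | 0.255 | 0.510 |

## 4. Limits of All Algorithms with Optimal Sampling Ratios

One might try to recover the static rate by exploring more, by targeting the exact optimum of $F$, or by changing the selection rule. For $k\ge3$, the following construction shows that none of these suffices as long as the limiting ratios are optimal.

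Let $B=5q+1$ with $q\ge2$, $p_b=1/B$, and $\lambda_{ib}=1$. Split the parameter values into three groups and define two problems, $y$ and $\nu$, by Table 2. Each Solution $i\ge4$ has mean $1+(i-3)/(k-2)$ everywhere in both problems. All gaps lie in $[1/(k-2),3]$.

**Table 2.** Means of Solutions 1, 2, and 3.

| Group | Size | Under $y$ | Under $\nu$ |
|---|---|---|---|
| $C_1$ | $q$ | $(0,1,2)$ | $(0,1,2)$ |
| $C_2$ | $2q+1$ | $(2,0,1)$ | $(2,0,1)$ |
| $C_3$ | $2q$ | $(0,2,1)$ | $(3,2,1)$ |

Under $y$, Solution 1 is the MPB, with margin $(q-1)/B\to1/5$. Under $\nu$, Solution 2 beats Solution 3 by one vote, and Solution 1 is far behind. An efficient allocation for $\nu$ spends almost nothing on Solution 1 in $C_3$, and those are the only pairs that distinguish $\nu$ from $y$.

For $\varepsilon\in[0,1)$, let $\mathcal A_\varepsilon$ be the set of allocations in the simplex that, for problem $\nu$, satisfy at least one of the following:

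- (a) $F(\alpha)\ge(1-\varepsilon)F^*$.
- (b) The balance conditions targeted by Algorithm 2, 3, or 4.

**Theorem 3.** *Let $k\ge3$. Consider any algorithm, which may randomize, know the budget, and use any selection rule. Suppose that under $\nu$ it returns the MPB with probability tending to one, and that the distance from $N(n)/n$ to $\mathcal A_\varepsilon$ tends to zero in probability. Then under $y$,*
$$\limsup_{n\to\infty}-\frac1n\log\mathrm P(\mathrm{FS}_n)\ \le\ \frac{90}{(k-1)B}+\frac{9\varepsilon}2.$$
*Equal allocation has $\mathrm{LDR}\ge1/(88k)$ under $y$.*

With $\varepsilon=0$, the theorem applies to Algorithms 2, 3, and 4, and to any future consistent algorithm whose ratios converge to the exact or relaxed optimum. For fixed $k$, Algorithm 2 attains order $1/B$ under $y$ by Corollary 1, so this order is sharp for the class. The term in $\varepsilon$ gives a further consequence. To match equal allocation under $y$ for large $B$, an algorithm's limiting ratios must be suboptimal under $\nu$ by a fraction that does not vanish with $B$.

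The construction needs a close contest between two solutions other than the MPB. With two solutions there is no such contest, and the $1/B$ decay can be avoided.

**Proposition 1.** *In the setting of Theorem 2, sample by Algorithm 2, but return a solution that was the sample MPB in at least half of the iterations. Then*
$$\mathrm{LDR}\ \ge\ \frac{s\,g_{\min}}{B+1}\ \ge\ \frac{d\,g_{\min}}2.$$

The sampling ratios are unchanged, and the guarantee (2) is recovered. When all $g_b$ are equal, the rate is at least $F^*/2$. The selection rule is an analogue of the most-played-arm recommendation of Bubeck et al. (2011).

## 5. Conclusions

The consistency of Algorithms 1 and 2 of KKS can be strengthened to exponential convergence, but not to the static rate. Under the conditions of Corollary 1, the shortfall is a factor of order at least $B$. For $k\ge3$, the same shortfall affects every consistent algorithm with optimal limiting ratios on the problems of Theorem 3.

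These results let the budget grow with the problem fixed. The events behind the upper bounds carry subexponential factors that can be very small, so there is no conflict with the good finite-budget performance of Algorithm 2 that KKS report. We have not optimized the constants in Theorems 1 and 3. The exact LDR for $k\ge3$, or for unequal $p_b$, remains open.

## References

Bubeck S, Munos R, Stoltz G (2011) Pure exploration in finitely-armed and continuous-armed bandits. *Theoretical Computer Science* 412(19):1832–1852.

Chen Y, Ryzhov IO (2023) Balancing optimal large deviations in sequential selection. *Management Science* 69(6):3457–3473.

Degenne R (2023) On the existence of a complexity in fixed budget bandit identification. *Conference on Learning Theory*. arXiv:2303.09468.

Gao S, Du J, Chen CH (2019) Selecting the optimal system design under covariates. *IEEE International Conference on Automation Science and Engineering*, 547–552.

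Glynn P, Juneja S (2004) A large deviations perspective on ordinal optimization. *Winter Simulation Conference*, 577–585.

Goldberger M (2026) Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.

Kaufmann E, Cappé O, Garivier A (2016) On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research* 17(1):1–42.

Kim T, Kim KK, Song E (2022) Selection of the most probable best. arXiv:2207.07533. Theorem numbers refer to the revised version.

Li Z, Wan Y (2026) Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669.

Locatelli A, Gutzeit M, Carpentier A (2016) An optimal algorithm for the thresholding bandit problem. *International Conference on Machine Learning*. arXiv:1605.08671.

Wang PA, Tzeng RC, Proutiere A (2023) Best arm identification with fixed budget: A large deviation perspective. *Advances in Neural Information Processing Systems*. arXiv:2312.12137.

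Wu D, Zhou E (2018) Analyzing and provably improving fixed budget ranking and selection algorithms. arXiv:1811.12183.

---

# Electronic Companion

Give each pair an infinite stream of outputs. Let the posterior draw at time $t$ and value $b$ use an independent standard normal variable $\xi_{tb}$. The sampling rules of Section 3 do not use the budget, so all the events $\mathrm{FS}_t$ are defined on this one probability space. Constants in $O(\cdot)$ may depend on the problem.

## EC.1. Auxiliary Results

**Lemma EC.1.** *Let $h>0$. Suppose that for each large $n$, with probability at least $e^{-\beta n-o(n)}$, the event $\mathrm{FS}_t$ occurs for some $t\ge(h-o(1))n$. Then $\mathrm{LDR}\le\beta/h$.*

*Proof.* If $\mathrm{LDR}>r>\beta/h$, then summing $\mathrm P(\mathrm{FS}_t)\le e^{-rt}$ over these $t$ gives at most $e^{-rhn+o(n)}$, a contradiction. ∎

Call a stream *pinned* if all its running means are within $\eta$ of its expectation.

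**Lemma EC.2.** *For every $\eta>0$, a stream is pinned with positive probability.*

*Proof.* By the strong law, there is an integer $K$ such that, with probability at least $1/2$, the $N$th centered partial sum is at most $\eta(N+K)$ in absolute value for all $N$. Require the first $2K$ centered outputs to lie in $[-\eta/2,\eta/2]$, and require the remaining outputs to satisfy that bound. The stream is then pinned. ∎

When $k=2$, every rule considered simulates the solution with the smaller $N_{ib}/\lambda_{ib}$. Hence
$$|N_{1b}/\lambda_{1b}-N_{2b}/\lambda_{2b}|=O(1)\quad\text{at all times.}\tag{EC.1}$$
The next lemma uses an extreme initial sample to stop the sampling of a pair, an idea that appears in Wu and Zhou (2018).

**Lemma EC.3.** *Let $k=2$, fix $b$ and a solution $i$, and let $u\to\infty$.*

*(i) On an event of probability $e^{-u-O(\sqrt u)}$, Solution $i$ initially wins at $b$ and $u-O(\sqrt u)\le S_b\le u$. We say that $b$ is* frozen *for $i$ at level $u$.*

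*(ii) On a subevent of probability $e^{-u-o(u)}$, we have $S_b\le u$ until $i$ first loses at $b$, and this happens within $O(\sqrt u)$ replications at $b$. We say that $b$ is a* trap *for $i$ at level $u$.*

*Proof.* Drop $b$ from the notation. Let $j$ be the other solution and $z=\sqrt{2un_0/(\lambda_i^2+\lambda_j^2)}$. Require the sums of the initial outputs of $i$ and $j$ to lie in $[-\lambda_i^2z,-\lambda_i^2z+1]$ and $[\lambda_j^2z-1,\lambda_j^2z]$, respectively. The normal density and the definition of $S_b$ give (i).

For (ii), also require the next $\lceil u^{2/3}\rceil$ outputs of $i$ to exceed $1$, and those of $j$ to be below $-1$. This multiplies the probability by $e^{-O(u^{2/3})}$. With $v=\lambda_i^2/N_i+\lambda_j^2/N_j$, while these outputs last,
$$\mu_j-\mu_i\le zv-(1-n_0/N_i)-(1-n_0/N_j).$$
While the left-hand side is positive, $S_b\le z^2v/2\le u$. By (EC.1), the right-hand side is negative after $O(\sqrt u)$ replications. ∎

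## EC.2. Proofs of Results in Section 3.1

**Proof of the upper bound in Theorem 1.** Assume $H(D,c)>0$, and let $j$ be the second-best solution at $c$. Criticality means that $d_j^D\le2p_c$ or $d^D\le p_c$. In either case $W^D_{jc}=1$.

Fix $\eta<\Delta/4$, where $\Delta=\min_b\Delta_b$. For large $n$, impose four independent conditions.

1. At every $b$ where $i^*$ is not optimal under $y^D$, the initial mean of $i^*$ exceeds $n^{1/4}$.
2. If $k=2$, then $c$ is a trap for $i^*$ at level $n$. If $k\ge3$, the initial mean of $(j,c)$ is within $1$ of $\lambda_{jc}\sqrt{2n/n_0}$, and its next $\lceil n^{2/3}\rceil$ outputs are below $y_{i^*c}-2\eta$.
3. All other streams are pinned.
4. $|\xi_{tb}|\le n^{1/5}$ for all $b$ and all $t\le n^3$.

These conditions have joint probability $e^{-n-o(n)}$. Let $\sigma$ be the first time that $j$ wins at $c$. Before $\min(\sigma,n^3)$, the sample conditional optima are those of $y^D$. No posterior draw changes them, and the pairs in Condition 1 are not simulated. If $\sigma\le n^3$, then $\mathrm{FS}_\sigma$ occurs by criticality.

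*The time $\sigma$ is $O(n^2)$.* Before $\min(\sigma,n^3)$, Condition 2 gives $N_{jc}=O(n^{2/3})$, and the sample gap of $(j,c)$ is $O(\sqrt n)$. The index of $(j,c)$ is therefore $O(n^{5/3})$, so every selected pair has $S_{ib}\le n^2$.

A nonwinning pair $(i,b)\ne(j,c)$ is simulated only if $N_{ib}/\lambda_{ib}\le N_{i_t^bb}/\lambda_{i_t^bb}$. Its sample gap is at least $2\eta$, so $S_{ib}$ is then at least a constant times $N_{ib}$. Thus all nonwinning pairs have counts $O(n^2)$. Step 3 gives the same bound for the winners. Hence $\sigma=O(n^2)$.

*The time $\sigma$ is large.* Let $\tau<\sigma$ be the first time that $(j,c)$ is selected. We claim that its index is then $(1-o(1))n$. For $k=2$, this is Lemma EC.3(i). For $k\ge3$,
$$S_{jc}(\tau)=(1+o(1))\,n\,\frac{\lambda_{jc}^2/n_0}{\lambda_{jc}^2/n_0+\lambda_{i^*c}^2/N_{i^*c}(\tau)},$$
which is at least a constant times $n$. A third solution at $c$ has an index at least this large, and that index is $O(N_{i^*c}(\tau))$. So $N_{i^*c}(\tau)$ is at least a constant times $n$, and the claim follows.

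Every pair in $\Xi^D$ thus has index at least $(1-o(1))n$ at time $\tau$. For $b\ne c$, its sample gap is at most $1+2\eta/\Delta$ times its gap under $y^D$. The definition of $H$ gives
$$\tau\ge(1-o(1))\,nH(D,c)/(1+2\eta/\Delta)^2.$$
Apply Lemma EC.1 and let $\eta\to0$. ∎

**Proof of the lower bound in Theorem 1.** Fix the budget $n$. Let $R_{ib}$ be the maximum over $N\le n$ of $\sqrt N\,|\bar Y_N-y_{ib}|/\lambda_{ib}$, where $\bar Y_N$ is the mean of the first $N$ outputs of $(i,b)$. Put
$$\bar\xi_b=\max_{t\le n}|\xi_{tb}|,\qquad J=\sum_{i,b}R_{ib}^2+\sum_b\bar\xi_b^2.$$
The variable $J$ is a maximum of polynomially many chi-squared variables with $(k+1)B$ degrees of freedom. For every $r>0$,
$$\mathrm P(J\ge2rn)\le e^{-rn+o(n)}.\tag{EC.2}$$

Let $x(t)$ denote the working means, which equal $\mu(t)$ for Algorithm 1. Write $\|z\|_t^2=\sum_{i,b}N_{ib}(t)z_{ib}^2/\lambda_{ib}^2$. At most one mean per $b$ is perturbed, and $(2R+\bar\xi)^2\le5(R^2+\bar\xi^2)$. Consequently,
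$$\|x(t)-y\|_t^2\le5J,\qquad\|x(t)-\mu(n)\|_t^2\le5J,\qquad|x_{ib}(t)-y_{ib}|\le\lambda_{ib}\sqrt{2J/N_{ib}(t)}.\tag{EC.3}$$
If a mean vector $z$ has conditional optima $w_b$, then $\frac12\|x(t)-z\|_t^2\ge\sum_b\widetilde G_{w_bb}$, where $\widetilde G$ is evaluated at the means $x(t)$ and counts $N(t)$.

**Step 1.** *On $\mathrm{FS}_n$, the index $L$ selected at any time $t<n$ is at most $5J/d$.*

The posterior draws can only add votes to $i_t^*$. There are thus three cases.

First, suppose $i^*$ is the unique MPB of $x(t)$. The conditional optima of $\mu(n)$ form a false assignment for $x(t)$. Applying (1) to $x(t)$ and $N(t)$, and using (EC.3), gives $L\le5J/2$.

Second, suppose $i_t^*\ne i^*$. The difference $P_{i^*}-P_{i_t^*}$ is at most $0$ under $x(t)$ and at least $d$ under $y$. A value $b$ contributes at most $2p_b$ to this increase. It contributes a positive amount only if $i^b$ differs from both $i_t^*$ and the working winner at $b$. Such values therefore have total probability at least $d/2$. For each of them, $(i^b,b)$ is eligible in Step 2 with weight at most $1/p_b$, so $S_{i^bb}\ge p_bL$. By (EC.3), $dL/2\le5J/2$.

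Third, suppose $i_t^*=i^*$ is tied with some $j$ under $x(t)$. Then no draw has changed a winner, and $i^*$ was chosen by the tie-breaking rule. Every pair $(j,b)$ with $i_t^b\ne j$ has weight one, so $S_{jb}\ge L$. The tie-breaking rule then gives $S_{i^*b}\ge L$, at the sample means, whenever $i_t^b\ne i^*$. Hence every nonwinning pair has $S_{ib}\ge p_bL$ at the sample means. The values with $i_t^b\ne i^b$ have total probability at least $d/2$, so $dL/2\le\frac12\|\mu(t)-y\|_t^2\le J/2$.

**Step 2.** *On $\mathrm{FS}_n$, the counts are at most a multiple of $J$ plus a constant.*

Fix $b$. Put $u_i=N_{ib}/\lambda_{ib}$ and $U=160\,\bar\lambda_bJ/(d\Delta_b^2)$. By (EC.3), $u_i\ge U$ implies $|x_{ib}-y_{ib}|\le\Delta_b/4$. Two solutions with $u_i,u_\ell\ge U$ are therefore ordered correctly, and their pairwise statistic is at least $\Delta_b^2U/(16\bar\lambda_b)>5J/d$.

A nonwinner $i$ is simulated only if $u_i$ is at most the winner's value of $u$. By Step 1, this requires $u_i<U$. So a solution $\ell$ with $u_\ell\ge U$ is simulated only as the working winner. In that case, every solution with a smaller true mean has $u_i<U$, and Step 3 of the algorithm requires $u_\ell<\sum_{i\ne\ell}u_i$. At time $n$, for every $\ell$,
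$$u_\ell\le kU+O(1)+\sum_{i:\,y_{ib}>y_{\ell b}}u_i.$$
Induction from the worst solution gives $\sum_\ell u_\ell\le2^kkU+O(1)$. Summing over $b$,
$$n\le160\,k\,2^k\,\frac Jd\sum_b(\bar\lambda_b/\Delta_b)^2+O(1).$$
The result follows from (EC.2). ∎

**Proof of Corollary 1.** For a critical pair, $d^D\le2/B$. The weights of $y^D$ on its favorable set are therefore at most $2$. That set has more than $B/k$ elements, and each element other than $c$ contributes at least $1/(2g_b)$ to $H(D,c)$. Hence $H(D,c)\ge(B/k-1)/(2g_{\max})$, which gives the upper bound.

Under the compactness assumption, the $g_b$ are bounded above and away from zero. Theorem 1 then gives the order $1/B$, and (2) bounds $F(\alpha^\circ)$ from below. A false assignment changes at least $dB/2$ winners. Under equal allocation, a change at $b$ costs at least $\Delta_b^2/(4kB\bar\lambda_b^2)$, which proves the last claim. ∎

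## EC.3. Proofs of Results in Section 3.2

Fix $b$ and drop it from the notation. Let $a=\sqrt{2g}$, and let $\delta$ be the sample mean of the truly worse solution minus that of the truly better one. Define
$$T=\frac{(\lambda_1+\lambda_2)^2}{\lambda_1^2/N_1+\lambda_2^2/N_2},\qquad V=\frac{T\delta}{\lambda_1+\lambda_2}.$$
Then $S=V^2/(2T)$, and $V>0$ exactly when the sample order is correct. By the Cauchy–Schwarz inequality and (EC.1),
$$T\le N_1+N_2\le T+O(1).$$

For deterministic count vectors $N\le N'$, direct calculation gives $\mathrm EV=aT$ and $\mathrm{Cov}(V,V')=T$. Along any deterministic increasing chain of count vectors, $V$ is thus distributed as a Brownian motion with drift $a$ observed at the times $T$.

For budget $n$, let $I_b$ be the maximum of
$$\sum\frac{(\Delta V-a\,\Delta T)^2}{2\,\Delta T}$$
over all increasing chains of at most three count vectors with entries at most $n$. The sum is over the increments of the chain, starting from $(T,V)=(0,0)$. There are polynomially many choices of chains, and each choice gives half a chi-squared variable. Hence
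$$\mathrm P\Big(\sum_bI_b\ge rn-o(n)\Big)\le e^{-rn+o(n)}.\tag{EC.4}$$

**Lemma EC.4.** *Let $0<r<g$. Let $(T',V')$ be $(0,0)$ or the state at some time up to $n$. All times below are at most $n$.*

*(i) Suppose $V'\le\sqrt{2\ell T'}$ for some $\ell\ge0$. Then*
$$I_b\ge rT'-\frac{r\ell}{g-r}+\omega,$$
*where $\omega$ may be $0$, or $S(t)$ for any $t$ with $V(t)<0$.*

*(ii) Suppose $V(n)<0$. Then $I_b\ge rT'+\omega$. Here $\omega$ may be $0$, or $S(t)$ for any $t$, or $S(t)+S(t')$ for any $t,t'$ with $V(t)V(t')<0$.*

*Proof.* For (i), let $(T_0,V_0)$ be the state at $t$, or $(0,0)$ if $\omega=0$. The increment from the origin to this state contributes $\omega+a|V_0|+gT_0$. This suffices if $T_0\ge T'$.

Otherwise, add the increment to $(T',V')$. Put $\phi=2r/a<a$ and $\kappa=r(1-r/g)$, so that $\phi a-\phi^2/2=r+\kappa\le g$. The inequality $z^2/(2\Delta T)\ge-\phi z-\phi^2\Delta T/2$ shows that the second increment contributes at least
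$$-\phi V'-\phi|V_0|+(r+\kappa)(T'-T_0).$$
Adding the two contributions,
$$I_b\ge\omega+rT'+\kappa T'-\phi\sqrt{2\ell T'}\ge\omega+rT'-\frac{\phi^2\ell}{2\kappa}.$$
Finally, $\phi^2/(2\kappa)=r/(g-r)$.

For (ii), use the chain through the specified times that ends at time $n$. Expanding the squares gives
$$I_b\ge\sum\frac{(\Delta V)^2}{2\Delta T}-aV(n)+gT(n)\ge\sum\frac{(\Delta V)^2}{2\Delta T}+rT'.$$
The first term of the sum is $S$ at the earliest specified time. If $t<t'$ and $V(t)V(t')<0$, the second term is at least $S(t')$. ∎

**Proof of Theorem 2.** The functions $X$ and $Y$ are continuous and nondecreasing, they tend to zero as $r\downarrow0$, and one of them diverges as $r\uparrow g_{\min}$. So $r=r_\gamma$ exists, and at least one inequality in (3) is an equality at $r$.

**Part 1: $\mathrm{LDR}\ge r$.** For Algorithm 2, set $\gamma=0$ throughout.

**Step 1.** *Posterior sampling.* Call an iteration of Algorithm 2 *regular* if it simulates at a value that the sample MPB wins before the draws. A regular iteration makes a choice allowed by Rule 0. Every iteration of Rule $\gamma$ is also called regular.

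An irregular iteration at $b$ requires the draw to reverse the order at $b$, and hence $\xi_{tb}^2/2\ge S_b$. Call such an iteration *exceptional* if $S_b>\sqrt n$. The probability of $K=\lceil n^{2/3}\rceil$ or more exceptional iterations is at most $(2nBe^{-\sqrt n})^K$. This is smaller than any exponential in $n$, so we may assume that there are fewer than $K$.

**Step 2.** *Accounting for the budget.* For $i=1,2$, let $L_i$ be the largest index selected in a regular iteration whose sample MPB is $i$, and let $\tau_i$ be the time of that iteration. Set $L_i=0$ if there is none. Put
$$\ell_1=\max(L_1,\gamma L_2),\qquad\ell_2=\max(L_2,\gamma L_1).$$

Following Locatelli et al. (2016), we examine the last visit to each value. Let $(T_b',V_b')$ be the state just before the last nonexceptional iteration at $b$, or $(0,0)$ if there is none. Then $\sum_bT'_b\ge n-o(n)$. If $b\in\Theta_i$ and $V_b'>0$, Solution $i$ wins at $b$ in that iteration, so $S_b\le\ell_i+\sqrt n$ by the definition of the indices. In all cases,
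$$V_b'\le\sqrt{2(\ell_i+\sqrt n)\,T_b'}\qquad\text{for }b\in\Theta_i.$$

On $\mathrm{FS}_n$, the set $E=\{b\in\Theta_1:V_b(n)<0\}$ has at least $s$ elements, so $|\Theta_1\setminus E|\le m$. Apply Lemma EC.4(ii) on $E$ and Lemma EC.4(i) elsewhere. By the choice of $A$,
$$\sum_bI_b\ \ge\ rn-o(n)-X\ell_1-Y\ell_2+\sum_b\omega_b\tag{EC.5}$$
for any admissible choice of the $\omega_b$, where $X=X(r)$ and $Y=Y(r)$.

**Step 3.** *Two choices of the $\omega_b$.* If $L_1>0$, some value $c$ is won by Solution 1 at time $\tau_1$ and by Solution 2 at time $n$. It satisfies $S_c(\tau_1)\ge L_1$. Either $c\in E$, or $c\in\Theta_2$ and $V_c(\tau_1)<0$. In both cases $\omega_c=S_c(\tau_1)$ is admissible. At least $s-1$ other values lie in $E$, and each has $S_b(\tau_1)\ge\gamma L_1$. So one choice gives
$$\sum_b\omega_b\ge(1+\gamma(s-1))L_1.\tag{EC.6}$$

If $L_2>0$, at least $s$ values in $\Theta_1$ have $V_b(\tau_2)<0$ and $S_b(\tau_2)\ge L_2$. Take $\omega_b=S_b(\tau_2)$ for these, and keep the contribution of $c$. If $c$ is one of them, then $c\in E$ and $V_c$ has opposite signs at $\tau_1$ and $\tau_2$, so $\omega_c=S_c(\tau_1)+S_c(\tau_2)$ is admissible. So another choice gives
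$$\sum_b\omega_b\ge L_1+sL_2.\tag{EC.7}$$

**Step 4.** *One of the two choices is at least $X\ell_1+Y\ell_2$.* If $L_2\le\gamma L_1$, then $X\ell_1+Y\ell_2=(X+\gamma Y)L_1$, and we use (3) and (EC.6). If $L_1\le\gamma L_2$, then $X\ell_1+Y\ell_2=(\gamma X+Y)L_2$, and we use (3) and (EC.7).

Otherwise $(\ell_1,\ell_2)=(L_1,L_2)=u(1,\gamma)+v(\gamma,1)$ with $u,v>0$. By (3),
$$X\ell_1+Y\ell_2\le u(1+\gamma s)+v(\gamma+s)=L_1+sL_2,$$
and we use (EC.7). Thus (EC.5) gives $\sum_bI_b\ge rn-o(n)$, and (EC.4) completes Part 1.

**Part 2: $\mathrm{LDR}\le r$.** Fix a small $\eta>0$. We first describe how to make a correctly solved inner problem absorb budget.

Put $\phi_b=2r/a_b$ and $h_b=g_b/(g_b-r)^2$. Shift the two means at $b$ toward each other, moving that of Solution $i$ by $\lambda_{ib}\phi_b$. The order is preserved, and the inner rate becomes $(a_b-\phi_b)^2/2=1/h_b$.

For $\ell>0$, let $K_i=\lceil\ell nh_b\lambda_{ib}/(\lambda_{1b}+\lambda_{2b})\rceil$. Say that $b$ is *slowed to level $\ell$* if, for $i=1,2$, the first $K_i$ running means are within $\eta$ of the shifted mean, and the later outputs form a pinned stream. By Lemma EC.2, this event has probability bounded away from zero when the first $K_i$ outputs follow the shifted law. On the event, the likelihood ratio of the true law is at least $\exp\{-(K_1+K_2)(\phi_b^2/2+O(\eta))\}$. Since $h_b\phi_b^2/2=rh_b-r/(g_b-r)$, the true probability is at least
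$$\exp\Big\{-\ell n\Big(rh_b-\frac r{g_b-r}+O(\eta)\Big)-o(n)\Big\}.\tag{EC.8}$$

A slowed value has two properties. First, its sample order is always correct, with a gap bounded away from zero, so $S_b$ grows at least linearly in its count. Second, if $S_b\ge(1-o(1))\ell n$, then $b$ has received at least $(1-O(\eta)-o(1))\ell nh_b$ replications. Indeed, $S_b\le(1/h_b+O(\eta))(N_{1b}+N_{2b})$ while both $N_{ib}\le K_i$, and (EC.1) gives the claim otherwise.

For $\ell=0$, let *slowed* mean frozen for $i^b$ at level $\sqrt n$. The bound (EC.8) remains true. We also impose $|\xi_{tb}|\le n^{1/5}$ for $t\le n^3$, which has probability tending to one. When $\gamma=0$, every value that the sample MPB loses in the constructions below has a sample gap of order $n^{1/4}$. Algorithm 2 therefore makes the same choices as Rule 0.

*Case 1: $X+\gamma Y=1+\gamma(s-1)$.* Make one value $c\in\Theta_1\setminus A$ a trap for Solution 1 at level $n$. Freeze the other $s-1$ values of $\Theta_1\setminus A$ for Solution 2 at level $(1+\eta)\gamma n+\sqrt n$. Slow the values in $A$ to level $1$ and those in $\Theta_2$ to level $\gamma$. Let
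$$h=\sum_{b\in A}h_b+\gamma\sum_{b\in\Theta_2}h_b.$$
By Lemma EC.3 and (EC.8), the joint probability is at least $e^{-\beta n-o(n)}$ with
$$\beta=1+\gamma(s-1)+rh-X-\gamma Y+O(\eta)=rh+O(\eta).$$

Until $c$ is reversed, Solution 1 wins exactly on $A\cup\{c\}$, and the index of $c$ is at most $n$. The frozen values have larger indices and are not selected. Each other slowed value is selected $O(n)$ times. So $c$ is reversed at a time $O(n)$, and a false selection occurs. When $c$ is first selected, all indices are at least $(1-o(1))n$. At least $(1-O(\eta)-o(1))hn$ replications have been made by then.

*Case 2: $\gamma X+Y=s$.* Freeze all $s$ values of $\Theta_1\setminus A$ for Solution 2 at level $n$. Slow the values in $\Theta_2$ to level $1$ and those in $A$ to level $\gamma$. Now let
$$h=\gamma\sum_{b\in A}h_b+\sum_{b\in\Theta_2}h_b,$$
which is positive because $\gamma X+Y>0$. Here $\beta=s+rh-\gamma X-Y+O(\eta)=rh+O(\eta)$.

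Solution 2 is the sample MPB up to and including the first time that one of the $s$ values is selected. As in Case 1, this time is $O(n)$ and at least $(1-O(\eta)-o(1))hn$.

In either case, Lemma EC.1 gives $\mathrm{LDR}\le r+O(\eta)$. Let $\eta\to0$. ∎

**Proof of Corollary 2.** The allocation $\alpha^\circ$ gives each $b\in\Theta_1$ a share proportional to $1/g_b$. Hence $F(\alpha^\circ)=s/\sum_{b\in\Theta_1}g_b^{-1}$.

Let $c$ minimize $g_b$ over $\Theta_1\setminus A$, and put $r'=1/\sum_{b\in A\cup\{c\}}g_b^{-1}$. The average of $g_b^{-1}$ over $\Theta_1$ is at most its average over $A\cup\{c\}$, so $F(\alpha^\circ)\ge r's(m+1)/(m+s)$. The numbers $\pi_b=r'/g_b$ sum to one over $A\cup\{c\}$, and $\pi_b\ge\pi_c$ on $A$. Therefore
$$\sum_{b\in A}\frac{r'}{g_b-r'}=\sum_{b\in A}\frac{\pi_b}{1-\pi_b}\ge\sum_{b\in A}\frac{\pi_b}{1-\pi_c}=1.$$
This gives $r_0\le r'$ and proves the first claim.

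Now let $g_b=g$ for all $b$. For any allocation, $F$ is the sum of the $s$ smallest of $m+s$ numbers whose total is at most $g$. So $F^*=gs/(m+s)$. The two inequalities in (3) become $r(m+1+\gamma m)\le g(1+\gamma(s-1))$ and $r(m+1+\gamma m)\le gs$, and the first implies the second. ∎

## EC.4. Proofs of Results in Section 4

**Proof of Theorem 3.** In Steps 1 and 2, all rates and weights refer to $\nu$. Put
$$\rho(\alpha)=\sum_{b\in C_3}\alpha_{1b},\qquad f=\frac2{(k-1)(2q+1)}\le\frac5{(k-1)B}.$$
We show that $\rho\le\varepsilon+4f$ on $\mathcal A_\varepsilon$.

There are $(k-1)(2q+1)$ pairs $(i,b)$ with $b\in C_2$ and $i\ne2$. Each has $G_{ib}\le\widetilde G_{ib}\le2\alpha_{ib}$, since moving only the mean of $i$ to zero suffices. So one of them has $\widetilde G_{ib}\le f$. Changing a single winner in $C_2$ is a false assignment, and therefore $F^*\le f$.

**Step 1.** *Allocations satisfying (b).* For all three algorithms, the pairs just considered have weight $1$, and the pairs $(1,b)$ with $b\in C_3$ have weight $q+1$. The first balance condition gives $(q+1)G_{1b}\le f$ on $C_3$. The second gives $\alpha_{3b}\ge\alpha_{1b}$, and hence $G_{1b}\ge\alpha_{1b}$. So $\rho\le2f$.

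**Step 2.** *Allocations satisfying (a).* Let $e=F(\alpha)/(q+1)$. Form $\alpha'$ from $\alpha$ by setting $\alpha'_{1b}=e$ and $\alpha'_{3b}=\alpha_{3b}+e$ on $C_3$. Its total mass is at most $1-\rho(\alpha)+4f$.

On $C_3$, we have $\widetilde G_{1b}(\alpha')\ge G_{1b}(\alpha')\ge e$. Solution 1 has the largest mean there, so the other $\widetilde G_{ib}$ do not depend on $\alpha_{1b}$ and do not decrease. We check that every false assignment costs at least $F(\alpha)$ under $\alpha'$.

- If it changes a winner in $C_2$, that change alone costs at least $F(\alpha)$.
- If it leaves $C_2$ unchanged and Solution 1 reaches the vote count of Solution 2, then Solution 1 takes at least $q+1$ values in $C_3$. The cost is at least $(q+1)e=F(\alpha)$.
- Otherwise some $j\ge3$ reaches the vote count of Solution 2. Return to Solution 3 every value in $C_3$ that was assigned to Solution 1. The assignment remains false and its cost does not increase. Its cost under $\alpha'$ is now at least its cost under $\alpha$, which is at least $F(\alpha)$.

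By homogeneity, $(1-\varepsilon)F^*\le F(\alpha')\le(1-\rho(\alpha)+4f)F^*$. Hence $\rho(\alpha)\le\varepsilon+4f$.

**Step 3.** *Change of measure.* This step follows the argument of Li and Wan (2026, Lemma 1). Lemma 1 of Kaufmann et al. (2016) states that, for any event $\mathcal E$ determined by the run,
$$\sum_{i,b}\mathrm E_\nu[N_{ib}(n)]\,\frac{(\nu_{ib}-y_{ib})^2}2\ \ge\ \mathrm{kl}\big(\mathrm P_\nu(\mathcal E),\mathrm P_y(\mathcal E)\big),$$
where $\mathrm{kl}$ is the Bernoulli relative entropy. Take $\mathcal E$ to be the event that Solution 2 is returned, which is a false selection under $y$. Then
$$\tfrac92\,n\,\mathrm E_\nu[\rho(N(n)/n)]\ \ge\ -\mathrm P_\nu(\mathcal E)\log\mathrm P_y(\mathrm{FS}_n)-\log2.$$
By hypothesis, $\mathrm P_\nu(\mathcal E)\to1$. Steps 1 and 2 and bounded convergence give $\limsup_n\mathrm E_\nu[\rho(N(n)/n)]\le\varepsilon+4f$. This proves the upper bound.

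Finally, a false assignment for $y$ changes at least $(q-1)/2$ winners. Every gap to a conditional optimum of $y$ is at least $1$, so each change costs at least $1/(4kB)$ under equal allocation. The rate is at least $(q-1)/(8k(5q+1))\ge1/(88k)$. ∎

**Proof of Proposition 1.** Fix $0<r<sg_{\min}/(m+1)$. Then $r<g_{\min}$ and
$$Y(r)\le\frac{(m+1-s)\,r}{g_{\min}-r}\le s.$$
We follow Part 1 of the proof of Theorem 2, counting only iterations whose sample MPB is Solution 2. A false selection requires at least $n/2-O(1)$ of them.

Let $(T_b',V_b')$ be the state before the last such nonexceptional iteration at $b$, or $(0,0)$ if there is none. Then $\sum_bT'_b\ge n/2-o(n)$. Lemma EC.4(i) applies with $\ell=\sqrt n$ on $\Theta_1$ and with $\ell=L_2+\sqrt n$ on $\Theta_2$. If $L_2>0$, at least $s$ values admit $\omega_b\ge L_2$, as in Step 3 of that proof. Hence
$$\sum_bI_b\ \ge\ rn/2-o(n)+(s-Y(r))L_2\ \ge\ rn/2-o(n).$$
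By (EC.4), $\mathrm{LDR}\ge r/2$. Letting $r\uparrow sg_{\min}/(m+1)$ gives the first inequality. The second follows from $d=(2s-1)/B$ and $2s\le B+1$. ∎
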